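# Scheduling the Weighting Factor Does Not Accelerate Min-Sum-Min Message-Passing in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min-sum-min algorithm of Zhang and Heusdens minimizes a quadratic function by message-passing with feedback. Its weighting factor $s\in[0,1)$ is shared by all edges and may be adapted during the run. We determine how much such adaptation can gain in the worst case. Consider unit-diagonal matrices with spectrum in $[\lambda,L]$, where $\lambda\le1/4$ and $L\ge64$, and let $\kappa=L/\lambda$. Started from zero, the algorithm needs $\Theta(\kappa\log(1/\varepsilon))$ iterations to reach a small relative error $\varepsilon$. The lower bound holds for every schedule that keeps the local minimizations well posed, even one computed from the solution. It covers three ways of carrying messages across a change of $s$, one of which requires the first two factors to agree. A constant factor attains the bound. By contrast, for fixed $\lambda$, a schedule brings the Jacobi-relaxation algorithm down to $O(\sqrt\kappa\log(1/\varepsilon))$ iterations.

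**Keywords:** quadratic optimization, Gaussian belief propagation, min-sum-min, lower bounds.

## 1 Introduction

We are concerned with the number of communication rounds needed to solve

$$\min_{x\in\mathbb R^n}f(x),\qquad f(x)=\tfrac12x^\top Jx-h^\top x.\tag{1}$$

Here $J$ is symmetric positive definite with unit diagonal, and the solution is $x^*=J^{-1}h$. The variables are the nodes of a graph in which $i\ne j$ are neighbors when $J_{ij}\neq0$. We assume that no node is isolated. We write $\mathcal J(\lambda,L)$ for the set of such matrices with spectrum in $[\lambda,L]$, and put $\kappa=L/\lambda$.

The min-sum algorithm solves (1) when $J$ is walk-summable [6,7], but may fail otherwise. The remedies include diagonal loading [3] and reweighting [12]. Zhang and Heusdens [14] introduced the min-sum-min algorithm, which feeds the previous edge estimates back with a weighting factor $s$. They proved convergence for $s$ close enough to 1. Since heavy feedback is slow, they also proposed to adapt $s$ during the run. In their experiments the adaptive method was faster than Jacobi-relaxation with a fixed parameter. Adaptive tuning of a related single-loop method was raised as a question in [3].

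There are good reasons to expect a large gain from adaptation. Young [13] showed that Chebyshev stepsizes reduce the cost of Richardson's iteration from order $\kappa$ to order $\sqrt\kappa$. Stepsize schedules also accelerate gradient descent on non-quadratic functions [1], within limits studied in [4,5]. For consensus problems, a tuned min-sum splitting scheme achieves a square-root speedup [10]. The classical chain construction [8] excludes only rates better than $\sqrt\kappa$, and we know of no stronger lower bound for min-sum-min.

This paper shows that, in the worst case, adaptation gains at most a constant factor. For $\lambda\le1/4$, $L\ge64$ and any horizon $T$, we construct one connected instance of maximum degree at most $L+1$. On it, every admissible schedule (Section 2) leaves a relative error of at least $ce^{-Ct/\kappa}$ at every time $t\le T$, starting from zero. The schedule may depend on the instance and may leave the walk-summable range. We also prove a matching upper bound. As Table 1 shows, once both methods may schedule their parameter, Jacobi-relaxation is better in the worst case by a factor of order at least $\sqrt L$.

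**Table 1.** Worst-case number of iterations over $\mathcal J(\lambda,L)$, divided by $\log(1/\varepsilon)$, for $\lambda\le1/4$, $L\ge64$ and small $\varepsilon$.

| | best constant $s$ | best schedule $s_t\in[0,1)$ |
|---|---|---|
| Jacobi-relaxation | $\Theta(L/\lambda)$, classical | $O(\sqrt L/\lambda)$, following [13] |
| min-sum-min | $\Theta(L/\lambda)$, this paper | $\Theta(L/\lambda)$, this paper |

## 2 Min-Sum-Min Message-Passing with a Schedule

This section recalls the algorithm and specifies what happens when the weighting factor changes.

### 2.1 Message-Updating Expressions

Iteration $t\ge1$ uses a factor $s_t\in[0,1)$. Put $a_t=1-s_t$ and $a_0=0$. The message from $i$ to $j$ produced in this iteration is

$$m^{(t)}_{ij}(x_j)=-\tfrac12a_t^2J_{ij}^2\gamma^{(t)}_{ij}x_j^2+a_tJ_{ij}\mu^{(t)}_{ij}x_j .$$

Let $x^{(t)}_{ij}$ be the estimate of $x_i^*$ computed on the edge $(i,j)$, and let $N(i)$ be the set of neighbors of $i$. As in [14], all of $\gamma,\mu,x$ are zero at $t=0$. The updates are

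$$1/\gamma^{(t)}_{ij}=1-d_t\sum_{v\in N(i)\setminus j}J_{vi}^2\gamma^{(t-1)}_{vi},\tag{2}$$

$$\mu^{(t)}_{ij}=\gamma^{(t)}_{ij}\Big(a_th_i+s_tx^{(t-1)}_{ij}-b_t\sum_{v\in N(i)\setminus j}J_{vi}\mu^{(t-1)}_{vi}\Big),\tag{3}$$

$$x^{(t)}_{ij}+a_tJ_{ij}\gamma^{(t)}_{ij}x^{(t)}_{ji}=\mu^{(t)}_{ij}.\tag{4}$$

For constant $s$ we have $b_t=1-s$ and $d_t=(1-s)^2$, and these are equations (14)–(16) of [14]. That paper does not specify how the old messages are treated when $s$ changes. We cover three rules.

| Rule | Treatment of the old messages | $b_t$ | $d_t$ |
|---|---|---|---|
| 1 | keep the functions $m^{(t-1)}_{ij}$ | $a_{t-1}$ | $a_{t-1}^2$ |
| 2 | keep the stored parameters and apply (14)–(16) of [14] with $s=s_t$ | $a_{t-1}$ | $a_t^2$ |
| 3 | rescale the functions $m^{(t-1)}_{ij}$ by $a_t/a_{t-1}$ | $a_t$ | $a_ta_{t-1}$ |

Rule 3 amounts to leaving $f$ unscaled and changing only the weight $s_t/a_t$ of the feedback penalty.

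### 2.2 Admissible Schedules

A schedule $(s_t)_{t\ge1}$ is *admissible* for $J$ if, at all times and on all edges, the right side of (2) is positive and

$$a_t^2J_{ij}^2\gamma^{(t)}_{ij}\gamma^{(t)}_{ji}<1.$$

These are conditions (17)–(18) of [14], and they say that the local minimizations are strictly convex. Under rule 2 we also require $s_1=s_2$, as is the case in the adaptive procedure of [14]. Admissibility implies $\gamma^{(t)}_{ij}\ge1$ for $t\ge1$.

The output is the average $\hat x^{(t)}_i=|N(i)|^{-1}\sum_{j\in N(i)}x^{(t)}_{ij}$ used in [14]. With $\|x\|_J^2=x^\top Jx$ and $h\neq0$, its relative error is

$$\mathcal E_t=\frac{f(\hat x^{(t)})-f(x^*)}{f(0)-f(x^*)}=\frac{\|\hat x^{(t)}-x^*\|_J^2}{\|x^*\|_J^2}.$$

The letters $c,C$ denote positive absolute constants that may change from line to line.

*Remark 1.* For $J\in\mathcal J(\lambda,L)$ we have $|J_{ij}|<1$ off the diagonal and $\sum_vJ_{iv}^2=(J^2)_{ii}\le L$. If $a_t\le1/(2\sqrt L)$ for all $t$, induction gives $\gamma^{(t)}_{ij}\le2$, and all minimizations are well posed. So admissibility allows steps $a_t$ of order $L^{-1/2}$ throughout the run. We will show that an accurate final output forces $\sum_{t\le T}a_t=O(1+T/L)$.

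## 3 Lower Bound on the Number of Iterations

We first express the iterates on a family of regular graphs by polynomials. We then build the instance and estimate these polynomials in the complex plane.

### 3.1 Reformulation on Strips

The *strip* with parameters $(D,\omega)$ is the Cartesian product of the complete graph $K_D$ with the path $\mathbb Z$. It carries the matrix $J=I-\omega A$, where $A$ is the adjacency operator. Every node has degree $D+1$. Put $\ell=D\omega^2$.

On a strip, all $\gamma^{(t)}_{ij}$ have a common value $\gamma_t$. We have $\gamma_0=0$ and

$$1/\gamma_t=1-\ell d_t\gamma_{t-1}.\tag{5}$$

Let $g_t=a_t\gamma_t$ and $\nu_t=(1-\omega^2g_t^2)^{-1}$. Write $\rho=1-z$, and define polynomials $p_t,q_t,\xi_t,y_t$ in $z$, all zero at $t=0$, by

$$p_t=\gamma_t\big(a_t+s_t\xi_{t-1}+b_t(\rho p_{t-1}+q_{t-1})\big),\qquad q_t=\gamma_t(s_ty_{t-1}-\ell b_tp_{t-1}),\tag{6}$$

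$$p_t=\xi_t-g_ty_t/D,\qquad q_t=y_t-\ell g_t\xi_t.\tag{7}$$

Equivalently, (7) says that $\xi_t=\nu_t(p_t+g_tq_t/D)$ and $y_t=\nu_t(q_t+\ell g_tp_t)$.

For finitely supported $h$, abbreviate $(p(J)h)_i$ to $[p]_i$. We claim that

$$\mu^{(t)}_{ij}=[p_t]_i+\frac{[q_t]_j}{D\omega},\qquad x^{(t)}_{ij}=[\xi_t]_i+\frac{[y_t]_j}{D\omega}.$$

Indeed, messages of this form satisfy

$$\omega\sum_{v\in N(i)\setminus j}\mu_{vi}=[\rho p+q]_i-\frac{\ell[p]_j}{D\omega}.$$

Hence (6) gives (3), and (7) gives (4). Averaging over $j$ yields the following lemma.

**Lemma 1.** *On a strip, provided that all $\gamma_t$ and $\nu_t$ are finite, $\hat x^{(T)}=P(J)h$, where*

$$P(z)=\xi_T+\theta\rho\,y_T,\qquad\theta=\frac1{(D+1)\ell}.$$

*Remark 2.* This is the usual reduction of non-backtracking recursions on regular graphs, with the feedback term added. See [11] for an analysis of ordinary min-sum on regular graphs through non-backtracking walks.

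### 3.2 Construction of the Instance

Fix $0<\lambda\le1/4$, $L\ge64$ and $T\ge1$. We use three blocks.

* The *soft strip* has $D=15$ and $\omega=(1-2\lambda)/16\in[1/32,1/16)$. Its spectrum lies in $[2\lambda,2]$. It has $\ell\le1/16$ and $\theta\le4.3$.
* The *stiff strip* has $D=\lfloor L\rfloor$ and $\omega=-1/8$. Its spectrum lies in $[5/8,1+(D+1)/8]$. It has $\ell=\ell_*:=\lfloor L\rfloor/64\ge\max(1,L/128)$ and $\theta\le1/65$.
* The *guard* is a clique on $\lfloor L\rfloor$ nodes with off-diagonal entries $1/2$. Its eigenvalues are $1/2$ and $(\lfloor L\rfloor+1)/2$.

Let $m=\lceil\lambda^{-1/2}\rceil$. Truncate both strips to the layers $|n|\le N$, where $N\ge m+2T+4$. Join an end layer of each strip to the guard by one edge of weight $\lambda$, with the two edges disjoint. The three blocks have spectrum in $[2\lambda,L-1]$, and the added edges form a matrix of norm $\lambda$. The result is a connected instance $J\in\mathcal J(\lambda,L)$ of maximum degree at most $L+1$.

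We prescribe $x^*$ and set $h=Jx^*$. On the soft strip, $x^*$ is constant on each layer and proportional to $\max(0,m-|n|)$. On the stiff strip, it is supported on layer 0 and its entries sum to zero. Both pieces are scaled to have $J$-norm one. On the guard, $x^*=0$.

Now fix an admissible schedule. On a guard edge, positivity of (2) gives $d_t(\lfloor L\rfloor-2)/4<1$ for $t\ge2$, and therefore $\ell_*d_t\le1/4$. By (5) and induction, both strips satisfy

$$1\le\gamma_t\le2,\qquad a_t\le g_t\le2a_t,\qquad1\le\nu_t\le16/15\qquad(t\ge1).\tag{8}$$

Under rules 1 and 2 we also obtain

$$\ell_*a_t^2\le1/4,\qquad a_t\le1/2\qquad(t\ge1).\tag{9}$$

The value $\gamma^{(t)}_{ij}$ depends only on entries of $J$ within distance $t$ of $i$. Also, $\mu^{(t)}_{ij}$ and $x^{(t)}_{ij}$ vanish if $i$ is farther than $t$ from the support of $h$. So, as in the chain construction of [8], the boundary has no effect on the output up to time $T$, and Lemma 1 applies to each strip. Consequently

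$$\mathcal E_T=\tfrac12\int|1-zP_{\rm soft}(z)|^2\,d\pi_{\rm soft}+\tfrac12\int|1-zP_{\rm stiff}(z)|^2\,d\pi_{\rm stiff},$$

where each $\pi$ is the spectral probability measure of $J^{1/2}x^*$ on the corresponding infinite strip. We compute these measures by Fourier transform along $\mathbb Z$, with frequency $\vartheta\in[0,\pi]$.

On the stiff strip, $z=7/8+\frac14\cos\vartheta$ and $d\pi_{\rm stiff}\propto z\,d\vartheta$. The density in $z$ is thus at least $c$ on $U_2=[5/8,9/8]$.

On the soft strip, $z=2\lambda+4\omega\sin^2(\vartheta/2)$ and

$$d\pi_{\rm soft}=\frac z{\pi Z}\,\frac{\sin^4(m\vartheta/2)}{\sin^4(\vartheta/2)}\,d\vartheta,\qquad Z=2\lambda\sum_{|n|<m}(m-|n|)^2+2\omega m\le9m.$$

Here we used $1\le\lambda m^2\le4$. As $\vartheta$ runs over $[0,\pi/m]$, the value $z$ covers $\lambda U_1$, where $U_1=[2,2+1/32]$. On that range the ratio of sines is at least $cm^4$, and $dz/d\vartheta\le C/m$. So the density on $\lambda U_1$ is at least $c\lambda m^4\ge c/\lambda$.

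Writing $\langle\cdot\rangle_U$ for the average over an interval $U$, we have proved:

**Lemma 2.** *For this instance and every admissible schedule,*

$$\mathcal E_T\ge c\,\big\langle|1-zP_{\rm soft}|^2\big\rangle_{\lambda U_1}+c\,\big\langle|1-zP_{\rm stiff}|^2\big\rangle_{U_2}.$$

### 3.3 Growth of the Output Polynomials

Let $S=\sum_{t\le T}a_t$. Long steps excite an instability on the stiff strip, and we must show that later steps cannot cancel it. We do so by finding a point $z_0$ outside the spectrum at which the recursion is positive. Set $z_0=-6$ for the stiff strip under rules 1 and 2, and $z_0=0$ in all other cases.

**Lemma 3.** *For each rule and each admissible schedule, $P(z_0)>0$ on both strips, and the following hold for complex $z$.*

*(a) $|P_{\rm soft}(z)|\le Ce^{CS|z|}P_{\rm soft}(0)$ for $|z|\le1$.*

*(b) $|P_{\rm stiff}(z)|\le Ce^{CS}P_{\rm stiff}(z_0)$ for $|z|\le7$.*

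*(c) For every $B\ge1$ there is $C_B$, depending only on $B$, such that $S\ge1$ implies*

$$P_{\rm stiff}(z_0)\ge\exp\big(BS-C_B(1+T/L)\big).$$

*Proof for rules 1 and 2.* For $t\ge2$ put

$$a=a_t,\quad b=a_{t-1},\quad\beta=\gamma_{t-1},\quad\tau=s_t\nu_{t-1},\quad b'=b(1+\tau\beta/D).$$

By (8) and (9), $1/2\le1-a\le\tau\le16/15$ and $0\le b'\le2b$. Let $\rho_0=1-z_0$, $v_t=(p_t,q_t)^\top$ and $e_1=(1,0)^\top$. Then $v_1=g_1e_1$, and (6)–(7) become

$$v_t=\big(M_t+(z_0-z)N_t\big)v_{t-1}+g_te_1,\tag{10}$$

$$M_t=\gamma_t\begin{pmatrix}\tau+b\rho_0&b'\\ \ell b(\tau\beta-1)&\tau\end{pmatrix},\qquad N_t=\gamma_tb\,e_1e_1^\top .$$

*Step 1: invariant cones.* On the soft strip take $k_t=1/8$ and $k_t'=1/4$. On the stiff strip take $k_1=1$, and for $t\ge2$ take

$$k_t=1+2\ell a_ta_{t-1}\ \ \text{(rule 1)},\qquad k_t=1+\ell a_t^2\ \ \text{(rule 2)}.$$

These lie in $[1,3/2]$, and we set $k'_t=k_t+1$. In every case $k_t\le\frac35k_t'$. Define

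$$\mathcal K_t=\{(p,q):p\ge0,\ q+k_tp\ge0\},$$

and define $\mathcal K'_t\supset\mathcal K_t$ in the same way from $k_t'$. We claim that

$$M_t\mathcal K_{t-1}\subset\mathcal K_t,\qquad M_t\mathcal K'_{t-1}\subset\mathcal K'_t,\qquad e_1^\top M_tv\ge\gamma_ts_t\,e_1^\top v\quad(v\in\mathcal K_{t-1}).\tag{11}$$

It suffices to check the two generators of each cone. The generator $(0,1)$ is mapped to a nonnegative vector. The image of $(1,-k_{t-1})$ has $p\ge\gamma_t\tau$, because $\rho_0\ge2k'_{t-1}$. It also has

$$\frac{q+k_tp}{\gamma_t}=W+k_t(b\rho_0-k_{t-1}b'),\qquad W=\ell b(\tau\beta-1)+\tau(k_t-k_{t-1}).$$

The same holds with $k'$ in place of $k$, and $W$ is unchanged. For either sequence, the term added to $W$ is at least $3b/32$ on the soft strip and at least $2b$ on the stiff strip. Moreover,

$$W\ge\tau\ell b(\beta-1)-\ell ab+\tau(k_t-k_{t-1}).$$

On the soft strip this gives $W\ge-b/16$, which is enough. On the stiff strip we show $W\ge-\tau b$.

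* Under rule 1, let $u=a_{t-2}$. Then $\beta\ge1+\ell u^2$. Since $2\tau\ge1$, we get $W\ge\tau b(\ell^2u^2-2\ell u)\ge-\tau b$.
* Under rule 2 with $t\ge3$, we have $\beta\ge1+\ell b^2$. Since $ab\le\tau(a^2+b^2)$, we get $W\ge\tau b(\ell^2b^2-2\ell b)\ge-\tau b$.
* Under rule 2 with $t=2$, we have $a=b$, so $W\ge-\ell b^3\ge-b/4$.

This proves (11).

*Step 2: domination.* Let $v\in\mathcal K_{t-1}$ and $w=M_tv$. The first coordinate $w_1$ is at least $\frac12\gamma_te_1^\top v$. Since $w\in\mathcal K_t$ and $k_t\le\frac35k'_t$, we have $w-\frac25w_1e_1\in\mathcal K'_t$. Therefore

$$N_tv\in\mathcal K_t,\qquad5a_{t-1}M_tv-N_tv\in\mathcal K'_t.\tag{12}$$

Expand the solution of (10) into products of the matrices $M_t$ and $N_t$, applied to the source vectors $g_ue_1$. Every partial product lies in the corresponding cone $\mathcal K_t$. Let $\phi$ be a linear functional that is nonnegative on $\mathcal K'_T$. In a given product, replace each $N_t$ by $5a_{t-1}M_t$, starting with the latest. By (11) and (12), no replacement decreases the value of $\phi$. Summing over all products gives

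$$|\phi(v_T(z))|\le e^{5S|z-z_0|}\,\phi(v_T(z_0)).\tag{13}$$

By Lemma 1 and (7),

$$P=\nu_T\Big[\Big(1+\frac{\rho g_T}{D+1}\Big)p_T+\Big(\frac{g_T}D+\theta\rho\Big)q_T\Big].$$

Put $\psi=g_T/D+\theta\rho_0$. It is at most $4.5$ on the soft strip and at most $0.14$ on the stiff strip. Hence $\psi k_T\le3/5$ and $\psi k'_T\le2$. Since $v_T(z_0)\in\mathcal K_T$,

$$P(z_0)\ge p_T(z_0)+\psi q_T(z_0)\ge\tfrac14\big(p_T(z_0)+\psi|q_T(z_0)|\big)>0.\tag{14}$$

For $|z|\le7$ we have $|P(z)|\le C\big(|p_T|+\psi|q_T+k'_Tp_T|\big)$. Apply (13) to the functionals $p$ and $q+k_T'p$, and then use (14). This gives (a) and (b).

*Step 3: growth.* On the stiff strip, (10) and (11) give

$$p_T(z_0)\ge\sum_{t\le T}a_t\prod_{j=t}^T\gamma_js_j.$$

We have $s_j\ge e^{-2a_j}$, and $\gamma_j\ge e^{\ell d_j}$ for $j\ge2$. Using (9) for the one missing end term, the product is at least $\exp\big(\sum_{j=t}^T(\ell a_j^2-2a_j)-\frac14\big)$. Now $\ell a^2-2a\ge Ba-(B+2)^2/(4\ell)$, and for $S\ge1$,

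$$\sum_{t\le T}a_t\exp\Big(B\sum_{j=t}^Ta_j\Big)\ge\int_0^Se^{Bu}du\ge e^{B(S-1)}.$$

Together with (14) and $\ell\ge L/128$, this proves (c). □

*Proof for rule 3.* Here $1/\gamma_t=1-\ell a_tg_{t-1}$. Put $\Delta_t=\xi_t-\xi_{t-1}$, $r_t=1-z\xi_t$ and $\hat\ell=(D+1)\omega^2$. Substituting (7) into (6) gives

$$\Delta_t=g_t\Big(r_{t-1}+\Big(1-\frac{\rho g_{t-1}}D\Big)y_{t-1}+\frac{y_t}D\Big),\qquad y_t=\sigma_ty_{t-1}+\ell g_t\Delta_t,$$

where

$$\sigma_t=\gamma_ts_t+\omega^2g_tg_{t-1}=1-g_t+\hat\ell g_tg_{t-1}.$$

In particular $\sigma_t\ge s_t$. With $Y_t=(1+1/D)y_t$, the recursion reads

$$\Delta_t=\nu_tg_t(r_{t-1}+\chi_tY_{t-1}),\quad r_t=r_{t-1}-z\Delta_t,\quad Y_t=\sigma_tY_{t-1}+\hat\ell g_t\Delta_t,\tag{15}$$

$$\chi_t=1+\omega^2g_tg_{t-1}-\frac{g_t+\rho g_{t-1}}{D+1}.$$

For $|z|\le7$ we have $|\chi_t-1|\le C\alpha_t$, where $\alpha_t=a_t+a_{t-1}$.

Let a bar denote the value at $z=0$. Then $\bar r_t=1$ and $\bar\chi_t\ge1/2$. By induction, $\bar Y_t\ge0$ and $\bar\Delta_t\ge a_t$. Hence $P(0)\ge\sum_{t\le T}\bar\Delta_t\ge S>0$.

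(a) On the soft strip with $|z|\le1$, we have $\hat\ell\le1/16$, $|\chi_t|\le2$ and $0\le\sigma_t\le1-7g_t/8$. Let $H_t=\max(|r_t|,|Y_t|)$. By (15),

$$|\Delta_t|\le4g_tH_{t-1},\qquad|Y_t|\le H_{t-1},\qquad|r_t|\le(1+4g_t|z|)H_{t-1}.$$

Thus $H_t\le e^{8S|z|}$ for $t\le T$. Both $|\xi_T|$ and $|Y_T|$ are at most $\sum_{t\le T}|\Delta_t|\le8Se^{8S|z|}$. Since $P(0)\ge S$, part (a) follows.

(b) On the stiff strip put $F_t=1+\bar Y_t$. From (15) and $\ell\ge1$,

$$\tfrac12a_tF_{t-1}\le\bar\Delta_t\le Ca_tF_{t-1},\qquad F_t\ge\big(1-a_t+\tfrac12\ell a_t^2\big)F_{t-1}\ge\tfrac12F_{t-1}.\tag{16}$$

We show by induction that, for $|z|\le7$,

$$|\Delta_t|\le\Lambda_t\bar\Delta_t,\qquad|Y_t|\le\Lambda_t\bar Y_t,\qquad|r_t|+|Y_t|\le\Lambda_tF_t,$$

with $\Lambda_0=1$ and $\Lambda_{t-1}\le\Lambda_t\le(1+C\alpha_t)\Lambda_{t-1}$. The last two inequalities hold at $t=0$. Assume them at time $t-1$. The bounds on $\chi_t$ and $\bar\chi_t$ give

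$$|r_{t-1}+\chi_tY_{t-1}|\le(1+C\alpha_t)\Lambda_{t-1}F_{t-1}\le\Lambda^*(1+\bar\chi_t\bar Y_{t-1}),$$

where $\Lambda^*=(1+C\alpha_t)\Lambda_{t-1}$ with a larger $C$. Hence $|\Delta_t|\le\Lambda^*\bar\Delta_t$ and $|Y_t|\le\Lambda^*\bar Y_t$. Next, since $\sigma_t\ge1-a_t$,

$$|r_{t-1}|+\sigma_t|Y_{t-1}|\le\Lambda_{t-1}\big(1+\max(1,\sigma_t)\bar Y_{t-1}\big)\le\Lambda_{t-1}\big(1+(\sigma_t+a_t)\bar Y_{t-1}\big).$$

Adding $(|z|+\hat\ell g_t)|\Delta_t|$ and using (16), we obtain

$$|r_t|+|Y_t|\le\Lambda^*\big(F_t+a_t\bar Y_{t-1}+7\bar\Delta_t\big)\le\Lambda^*(1+Ca_t)F_t.$$

This completes the induction. Since $\Lambda_T\le e^{CS}$, summing the increments gives $|P(z)|\le\Lambda_T(\bar\xi_T+8\theta\bar y_T)\le8e^{CS}P(0)$.

(c) For all $a\in[0,1]$,

$$1-a+\tfrac12\ell a^2\ge\exp\big(Ba-2(B+1)e^B/\ell\big).$$

Indeed, if $a\ge2e^B/\ell$, the left side is at least $1+(e^B-1)a\ge e^{Ba}$. Otherwise it is at least $e^{-a}$, which suffices. By (16),

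$$P(0)\ge\tfrac12\sum_{t\le T}a_tF_{t-1}\ge\tfrac12e^{-C_BT/L}\sum_{t\le T}a_t\exp\Big(B\sum_{j<t}a_j\Big).$$

The last sum is at least $e^{-B}\int_0^Se^{Bu}du\ge e^{B(S-2)}$. □

### 3.4 Analysis of the Convergence Speed

To return from $z_0$ to the spectrum, we use a standard consequence of the two-constants theorem [9].

**Lemma 4.** *Let $U\subset(-\varrho,\varrho)$ be a compact interval of positive length, and let $z_0\in(-\varrho,\varrho)\setminus U$. There is $K=K(\varrho,U,z_0)$ with the following property. If $B\ge0$ and a polynomial $F$ satisfies $|F(z)|\le e^B|F(z_0)|$ for $|z|\le\varrho$, then*

$$\langle|F|^2\rangle_U\ge e^{-K(1+B)}|F(z_0)|^2.$$

*Proof.* We may assume $F(z_0)=1$. Let $M=\max_U|F|$. Consider the harmonic function on the disc slit along $U$ that equals 1 on $U$ and 0 on the circle. Let $\alpha\in(0,1)$ be its value at $z_0$. The maximum principle for $\log|F|$ gives $0\le\alpha\log M+(1-\alpha)B$, so $M\ge e^{-B/\alpha}$.

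Cauchy's estimate gives $|F'|\le K'e^B$ on $U$, with $K'=K'(\varrho,U)$. Hence $|F|\ge M/2$ on a subinterval of length at least $\min\{|U|/2,\ Me^{-B}/(2K')\}$. Integrating over it proves the claim. □

We can now bound $\mathcal E_T$ from below. We may suppose that $\mathcal E_T\le1$, so that both averages in Lemma 2 are at most $C$.

On the stiff strip this gives $\langle|P_{\rm stiff}|^2\rangle_{U_2}\le C$. Lemmas 3(b) and 4 then give $P_{\rm stiff}(z_0)\le e^{C_1(1+S)}$ for an absolute constant $C_1$. Compare this with Lemma 3(c) for $B=C_1+1$. Whether or not $S\ge1$, we conclude that

$$S\le C(1+T/L).\tag{17}$$

On the soft strip let $F(u)=\lambda P_{\rm soft}(\lambda u)$ for $|u|\le4$. Then $\langle|F|^2\rangle_{U_1}\le C$. Lemma 3(a) gives $|F(u)|\le e^{C(1+\lambda S)}F(0)$, so Lemma 4 yields $F(0)\le e^{C(1+\lambda S)}$.

The polynomial $G(u)=1-uF(u)$ therefore satisfies $G(0)=1$ and $|G(u)|\le e^{C(1+\lambda S)}$ for $|u|\le4$. Apply Lemma 4 to $G$, and use Lemma 2 and (17):

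$$\mathcal E_T\ge c\,\langle|G|^2\rangle_{U_1}\ge c\,e^{-C(1+\lambda S)}\ge c\,e^{-CT/\kappa}.$$

The instance built for horizon $T$ also serves for every shorter horizon. This establishes the main result.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $0<\lambda\le1/4$, $L\ge64$ and $T\ge1$. There exist $h\ne0$ and $J\in\mathcal J(\lambda,L)$, with a connected graph of maximum degree at most $L+1$, such that under each of rules 1–3 and for every admissible schedule, min-sum-min started from zero satisfies*

$$\mathcal E_t\ge c\,e^{-Ct/\kappa},\qquad t=1,\dots,T.$$

*Remark 3.* The instance is fixed before the schedule. The theorem therefore applies to every adaptive or randomized way of choosing an admissible schedule, including one that is given $J$, $h$ and $x^*$.

## 4 Tightness and Comparison

We now show that a constant factor attains the bound of Theorem 1, and that Jacobi-relaxation is not subject to it.

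### 4.1 A Constant Weighting Factor

Let $J\in\mathcal J(\lambda,L)$, $R=I-J$ and $a=1-s=\eta/L$, where $\eta>0$ is a small absolute constant. The three rules coincide. Since $L\ge1$, we have $a\le\eta$. By Remark 1 the schedule is admissible and $\gamma_{ij}\le2$.

Let a superscript $+$ denote the next iterate, and put $w_{iv}=a^2R_{iv}^2\gamma_{vi}$. Then $w_{iv}\le a|R_{iv}|$ and $\sum_vw_{iv}\le2\eta a$. Eliminating $\mu$ from (2)–(4) gives

$$x^+_{ij}=ah_i+sx_{ij}+a\sum_vR_{iv}x_{vi}+aR_{ij}(x^+_{ji}-x_{ji})+\sum_{v\ne j}w_{iv}(x^+_{ij}-x_{iv}).$$

We split the error as $x_{ij}-x_i^*=u_i+\delta_{ij}$, starting from $u=-x^*$ and $\delta=0$. Define the increment $\dot u=u^+-u$ by the first equation below. The second equation, for $\dot\delta=\delta^+-\delta$, then follows:

$$\dot u_i=-a(Ju)_i+a\sum_vR_{iv}\delta_{vi}+\sum_vw_{iv}(\dot u_i-\delta_{iv}),$$

$$\dot\delta_{ij}=-a\delta_{ij}+aR_{ij}(\dot u_j+\dot\delta_{ji})-w_{ij}(\dot u_i-\delta_{ij})+(\delta_{ij}+\dot\delta_{ij})\sum_{v\neq j}w_{iv}.$$

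Use Euclidean norms on nodes and on directed edges, and put $G=\|Ju\|$ and $H=\sqrt L\|\delta\|$. Since $\sum_vR_{iv}^2\le L$, the Cauchy–Schwarz inequality gives

$$\|\dot u+aJu\|\le2aH+2\eta a\|\dot u\|,$$

$$\sqrt L\|\dot\delta+a\delta\|\le2\eta\big(\|\dot u\|+\sqrt L\|\dot\delta\|+aH\big).$$

For small $\eta$, these imply that $\|\dot u\|$ and $\sqrt L\|\dot\delta\|$ are at most $Ca(G+H)$. Substituting back,

$$\|\dot u+aJu\|\le2aH+C\eta a(G+H),\qquad\sqrt L\|\dot\delta+a\delta\|\le C\eta a(G+H).$$

Let $V=\|u\|_J^2+3H^2$. Using $\|\dot u\|_J^2\le L\|\dot u\|^2$ and $4GH\le G^2+4H^2$, we find that

$$V^+-V\le-2aG^2+4aGH-6aH^2+C\eta a(G+H)^2\le-\tfrac a2(G^2+3H^2)$$

when $\eta$ is small enough. Since $G^2\ge\lambda\|u\|_J^2$ and $\lambda\le1$, it follows that $V^+\le(1-a\lambda/2)V$. Finally, $\|\hat x-x^*\|_J^2\le2\|u\|_J^2+2H^2\le2V$, and initially $V=\|x^*\|_J^2$. We have proved:

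**Theorem 2.** *There is an absolute constant $\eta>0$ such that, for every $J\in\mathcal J(\lambda,L)$ and $h\neq0$, the constant factor $s=1-\eta/L$ is admissible and gives $\mathcal E_t\le2e^{-\eta t/(2\kappa)}$ for all $t$.*

### 4.2 Comparison with Jacobi-Relaxation

The Jacobi-relaxation update [2] is $x^{(t)}=x^{(t-1)}-a_t(Jx^{(t-1)}-h)$. Following Young [13], let $k=\lceil\sqrt L\rceil$, and take $1/a_1,\dots,1/a_k$ to be the zeros of the degree-$k$ Chebyshev polynomial for $[1,L]$. All the factors $s_t=1-a_t$ then lie in $(0,1)$.

One cycle multiplies the error by $Q(J)$, where $Q(z)=\prod_{t\le k}(1-a_tz)$. On $[1,L]$,

$$|Q|\le2\Big(\frac{\sqrt L-1}{\sqrt L+1}\Big)^k\le2e^{-2}<\tfrac12.$$

On $[0,1]$, $Q$ is positive and convex, so $Q(z)\le1-z/2$. Each cycle therefore contracts the $J$-norm of the error by a factor $1-\lambda/2$. Combining this with Theorems 1 and 2 gives the comparison in Table 1.

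**Corollary 1.** *Let $\lambda\le1/4$ and $L\ge64$, and let $\varepsilon$ be below a suitable absolute constant. In the worst case over $\mathcal J(\lambda,L)$, min-sum-min started from zero needs $\Theta((L/\lambda)\log(1/\varepsilon))$ iterations to reach relative error $\varepsilon$, even with the best admissible schedule for each instance. Jacobi-relaxation needs only $O((\sqrt L/\lambda)\log(1/\varepsilon))$ iterations, with a schedule in $[0,1)$ that depends on $L$ alone.*

For $\lambda=1/4$ this is a separation of $\kappa$ against $\sqrt\kappa$. It does not conflict with the experiments of [14], where the Jacobi parameter was held fixed.

## 5 Conclusion

The worst-case cost of min-sum-min is linear in the condition number, and no admissible schedule of its weighting factor improves on a constant one by more than a constant factor. The long steps that accelerate Jacobi-relaxation cause a growth in the edge estimates that later steps cannot cancel. We have not optimized the constants. The lower bound concerns a factor shared by all edges, zero initialization and the averaged output of [14]. It does not cover edge-dependent factors or extrapolation across iterations.
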